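\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpazo}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\alg}{\mathrm{ALG}}
\newcommand{\opt}{\mathrm{OPT}}

\title{Tight and Nearly Tight Lower Bounds for\\ Online Single-Minded Allocation with Item Multiplicities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller holds $B$ copies of each of $m$ items. Single-minded buyers, with known bundles of size at most $d$ and independent values from known distributions, arrive one at a time. Fotakis, Platanos and Tolias showed that static anonymous bundle prices achieve competitive ratios $O(d^{1/B})$ and $O(m^{1/(B+1)})$. These guarantees hold against an almighty adversary, who orders the buyers knowing their values and the seller's random choices. The accompanying lower bounds have exponents $1/(B+1)$ and $1/(B+2)$, and later work closed the gap in the exponents for $B=1$.

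We prove that for every $B\ge2$, every online algorithm has competitive ratio $\Omega(d^{1/B})$ against the almighty adversary. In that model the optimal ratio as a function of $d$ and $B$ is therefore $\Theta(d^{1/B})$, with absolute constants, and static bundle pricing attains it. For a fixed and known arrival order we prove a lower bound of $\Omega((d/\log d)^{1/B})$. Both results use non-identical distributions and place no limit on $m$. In terms of $m$, we prove a lower bound of $\Omega\big(m^{1/(B+1)}2^{-O(\sqrt{\log m}/B^{3/2})}\big)$, which holds for i.i.d.\ Bernoulli values and every fixed order. Hence $1/(B+1)$ is the correct exponent for every $B$.
\end{abstract}

\section{Introduction}

A seller who allocates bundles of scarce resources online must turn down some requests in order to keep stock for better ones. We study how much welfare is necessarily lost in this way, relative to a prophet who sees all values in advance, and how the loss depends on the number of copies of each resource.

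\paragraph{General Background.}
For a single item, the classical prophet inequality limits the loss to a factor of two \cite{KS77,SC84}. Item prices give the same guarantee in combinatorial auctions with XOS buyers \cite{FGL15}. Complementarities are more costly. For single-minded buyers who need up to $d$ items, item prices achieve the ratio $d+1$ \cite{CCFPW22}. Chawla, Miller and Teng \cite{CMT19} showed that, for intervals and for paths in trees, bundle prices give guarantees that improve as the supply grows.

\paragraph{Context and Motivation.}
Fotakis, Platanos and Tolias \cite{FPT25} considered arbitrary bundles with $B$ copies per item. They designed static anonymous menus with ratios $O(d^{1/B})$ and $O(m^{1/(B+1)})$. They also proved lower bounds of $\Omega((d/\ln d)^{1/(B+1)})$ and $\Omega((m/\ln m)^{1/(B+2)})$ for all online algorithms, and asked for the gaps to be closed.

In a second paper \cite{FPT26}, the same authors settled the exponents for $B=1$. They proved an $\Omega(d/\log d)$ lower bound, and they constructed partitions that give $m^{1/2-o(1)}$ through the reduction of \cite{FPT25}. To our knowledge, no improvement has been published for $B\ge2$. With two copies per item, the published bounds leave the ratio between about $d^{1/3}$ and $d^{1/2}$, and between about $m^{1/4}$ and $m^{1/3}$. Two questions remain.

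\begin{quote}
\begin{enumerate}
\item \emph{What are the correct exponents when items have several copies?}
\item \emph{In the worst case, can an adaptive seller make better use of those copies than a static menu?}
\end{enumerate}
\end{quote}

\paragraph{Contribution in a Nutshell.}
We show that both auction upper bounds of \cite{FPT25} have the correct exponent for every $B$. Our main result removes all lower-order losses in the $d$-single-minded case. In the model of \cite{FPT25}, and for every $B\ge2$, no online algorithm improves on the $O(d^{1/B})$ guarantee by more than an absolute constant. The table summarizes the bounds for $B\ge2$, omitting constant factors.

\begin{center}\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llll}
\hline
Setting & Upper bound \cite{FPT25} & Lower bound \cite{FPT25} & This paper\\
\hline
size $d$, almighty adversary & $d^{1/B}$ & $(d/\ln d)^{1/(B+1)}$ & $d^{1/B}$\\
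size $d$, fixed order & $d^{1/B}$ & $(d/\ln d)^{1/(B+1)}$ & $(d/\ln d)^{1/B}$\\
$m$ items, either model & $m^{1/(B+1)}$ & $(m/\ln m)^{1/(B+2)}$ & $m^{1/(B+1)}2^{-7\sqrt{\log_2 m}/B^{3/2}}$\\
\hline
\end{tabular}
\end{center}

\section{Model, Technical Overview and Main Results}

\paragraph{Model.}
We use the model of \cite{FPT25}. In our instances every item has exactly $B$ copies. Buyer $b$ has a known bundle $S_b$ and a value $v_b\ge0$, drawn independently from a known distribution. When $b$ arrives, the algorithm sees $b$ and $v_b$ and irrevocably accepts or rejects. Accepting earns $v_b$ and uses one copy of every item in $S_b$, so it is allowed only if none of these items is exhausted. We write $\alg$ for the algorithm's welfare and $\opt$ for the best feasible welfare in hindsight. The competitive ratio on an instance is $\E[\opt]/\E[\alg]$.

The \emph{almighty adversary} chooses the arrival order after seeing all values and the algorithm's random seed. A \emph{fixed order} is known to the algorithm in advance, so lower bounds for a fixed order also hold against the almighty adversary. Algorithms may be randomized and adaptive, and face no computational or incentive constraints.

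For comparison, \cite[Theorems 1 and 2]{FPT25} state the following. If every item has at least $B$ copies, then randomized static anonymous bundle menus achieve ratio $O(d^{1/B})$ for bundles of size at most $d$, and ratio $O(m^{1/(B+1)})$ for $m$ items. Both hold against the almighty adversary, with absolute constants.

\subsection{The $d$-Single-Minded Setting}

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that for all integers $B\ge2$ and $d\ge2$, there is a finite instance with $B$ copies per item and bundles of size at most $d$ on which every online algorithm has competitive ratio at least $c\,d^{1/B}$ against the almighty adversary.
\end{theorem}

\begin{theorem}\label{thm:fixed}
There is an absolute constant $c>0$ such that for all integers $B\ge1$ and $d\ge2$, there are a finite instance with $B$ copies per item and bundles of size at most $d$, and a fixed order, on which every online algorithm has competitive ratio at least $c\,(d/\ln d)^{1/B}$.
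\end{theorem}

For $B=1$, Theorem~\ref{thm:fixed} is due to \cite{FPT26}. Both theorems use one family of instances. Its values have non-identical two-point distributions, and its size is far from polynomial in $d$.

\paragraph{The Instance.}
There is a long sequence of markets with decreasing values. Each buyer wants some items of its own market and a \emph{tail} of $O(d)$ items scattered over cheaper markets. This use of many value scales follows \cite{FPT26}, who adapted it from Rubinstein and Singla \cite{RS26}. We design each market so that serving an $\alpha$ fraction of its demand exhausts roughly an $\alpha^B$ fraction of its items. If cheap markets arrive first, a valuable buyer remains feasible with probability about $\exp(-d\alpha^B)$. The algorithm can sustain the rate $\alpha$ only while this probability is at least about $\alpha$, which gives Theorem~\ref{thm:fixed}.

\paragraph{Removing the Logarithm.}
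The logarithm appears because the algorithm can wait to see which valuable buyers remain feasible, and then accept all of them. The almighty adversary prevents this. Starting from the most valuable market, it presents the buyers that the algorithm would reject and holds back almost all the others. It then steers the first $B$ acceptances in cheaper markets so that they exhaust items needed by the buyers it has held back.

The algorithm could respond by protecting certain items and accepting only buyers whose tails consist of protected items. To defeat this, we place each buyer in a row and a column of a sparse random matrix, with separate items for rows and for columns. A small submatrix contains very few buyers with positive value, so the algorithm cannot make both its rows and its columns predictable (Lemma~\ref{lem:market}). The quantitative form of this step is where we need $B\ge2$.

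\subsection{The General Single-Minded Setting}

\begin{theorem}\label{thm:general}
Let $m,d,B\ge1$ be integers and let $\rho=\min\{m^{1/(B+1)},d^{1/B}\}$. There is an instance with at most $m$ items, $B$ copies per item, bundles of size at most $d$ and i.i.d.\ Bernoulli values on which, for every fixed order, every online algorithm has competitive ratio at least
\[
2^{-15}\cdot\rho\cdot2^{-7\sqrt{\log_2\rho}/B}.
\]
\end{theorem}

Take $d=m$ and compare with \cite{FPT25}. The optimal ratio for $m$ items is $m^{1/(B+1)-o(1)}$ for every fixed $B$, and it is $\Theta(m^{1/(B+1)})$ when $B\ge(\log_2m)^{1/3}$.

The lower bound of \cite{FPT25} uses partitions that are qualitatively independent $B+1$ at a time. We observe that the pairwise independent partitions of \cite{FPT26} suffice, if each item is a set of $B$ points of their ground set. For $B=1$ the instance is essentially theirs.

\section{Related Work}

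\paragraph{Lower Bounds.}
Instances made of mutually incompatible groups go back to Babaioff, Immorlica and Kleinberg \cite{BIK07}. Kleinberg and Weinberg \cite{KW12} expressed them through partition matroids. Saxena, Velusamy and Weinberg \cite{SVW23} reduced the number of matroids using ideas of Alon and Alweiss \cite{AA20}. The nearly optimal representation in \cite{FPT26} uses lattice points on a sphere, in the manner of Behrend \cite{Beh46}. These representations all have unit capacities. For larger capacities, indexing constraints by small subsets is a familiar device, used for example in the integrality gap of Bansal, Korula, Nagarajan and Srinivasan \cite{BKNS12}. An integrality gap alone does not separate an online algorithm from the prophet, since both must allocate integrally.

\paragraph{The Almighty Adversary.}
This adversary is standard in online contention resolution \cite{FSZ16}. Dinev and Weinberg \cite{DW24} showed that it is strictly stronger than a fixed order for contention resolution on uniform matroids. Our use of its ability to foresee the algorithm's decisions is in the same spirit.

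\section{Notation and Preliminaries}

We write $[k]=\{1,\dots,k\}$, $x_+=\max\{x,0\}$ and $H_N=\sum_{j\le N}1/j$. Each of our buyers has one possible positive value, and is \emph{active} if it takes that value. All values are rational, so they can be scaled to integers as in \cite{FPT25}. A \emph{transcript} is the list of buyers presented so far, together with their values. We use the following standard inequality twice.

\begin{lemma}\label{lem:exp}
Let $\xi_1,\dots,\xi_n\in[0,1]$ be adapted to a filtration, and let $\bar\xi_j$ be the conditional mean of $\xi_j$ given the past. Then $\E\exp\big(\sum_j(\bar\xi_j/2-\xi_j)\big)\le1$.
\end{lemma}

\begin{proof}
Since $e^{-x}\le1-x/2$ on $[0,1]$, the conditional mean of $e^{-\xi_j}$ is at most $e^{-\bar\xi_j/2}$. Apply this for $j=n,\dots,1$.
\end{proof}

\section{The Hard Instance and Its Offline Value}

Fix $B\ge1$ and integers $k\ge\max\{B,2\}$, $D\ge1$ and $N$ with $H_N>D$. Set $w_j=1/(jH_N)$ for $j\in[N]$, so that $\sum_jw_j=1$ and $Dw_j<1$. The instance $\I(k,D,N)$ has $N$ markets. We will let $N$ grow while $B$, $k$ and $D$ stay fixed.

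\paragraph{Items.}
For every $B$-element set $T\subseteq[k]$, market $j$ has a \emph{row item} $(j,\mathrm{row},T)$ and a \emph{column item} $(j,\mathrm{col},T)$. Let $\M_j$ be the set of these $2\binom kB$ items.

\paragraph{Tails.}
A tail for market $i$ is a vector $\tau=(\tau_j)_{i<j\le N}$ with $\tau_j\in\M_j\cup\{\bot\}$. Let $\mu_i$ be the product distribution in which $\tau_j$ is a uniformly random item of $\M_j$ with probability $Dw_j$, and is $\bot$ otherwise. A tail is \emph{short} if it contains at most $2D$ items. By Markov's inequality, a tail drawn from $\mu_i$ is short with probability at least $1/2$.

\paragraph{Buyers.}
Market $i$ has one buyer $b=(i,r,c,\tau)$ for every \emph{cell} $(r,c)\in[k]^2$ and every short tail $\tau$. We call $r$ its row and $c$ its column. Its bundle consists of
\begin{itemize}
\item all items $(i,\mathrm{row},T)$ with $r\in T$,
\item all items $(i,\mathrm{col},T)$ with $c\in T$, and
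\item the items in $\tau$.
\end{itemize}
Its value is $w_i$ with probability $p_b=\mu_i(\tau)/(4k)$, and $0$ otherwise. Every bundle satisfies
\begin{equation}\label{eq:size}
|S_b|\le2\binom{k-1}{B-1}+2D.
\end{equation}
The probabilities $p_b$ sum to at most $1/(4k)$ over a cell, and to at most $1/4$ over a row or a column. The number $A_i$ of active buyers in market $i$ satisfies $k/8\le\E[A_i]\le k/4$.

A buyer \emph{claims} market $j$ if it is active and its tail contains an item of $\M_j$. Only buyers of markets $i<j$ can do so. Hence
\begin{equation}\label{eq:claims}
\E[\text{number of buyers claiming }j]\le jk\cdot Dw_j=\frac{kD}{H_N}=:\theta,
\end{equation}
and $\theta\to0$ as $N\to\infty$.

\begin{lemma}\label{lem:opt}
For all sufficiently large $N$, we have $\E[\opt]\ge k/20$.
\end{lemma}

\begin{proof}
Select an active buyer $b$ if (i) no other active buyer of its market shares its row or column, (ii) its market is unclaimed, and (iii) no market claimed by $b$ is claimed by another buyer.

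An item of an unclaimed market is used only by selected buyers of that market, and by (i) at most $B$ of them use it. An item of a claimed market is used by at most one selected buyer, by (ii) and (iii). So the selection is feasible.

Given that $b$ is active, (i) fails with probability at most $1/2$. By \eqref{eq:claims}, (ii) or (iii) fails with probability at most $(2D+1)\theta$, which is at most $1/10$ for large $N$. The expected selected value is therefore at least $\sum_iw_i\cdot\frac k8\cdot\frac25=k/20$.
\end{proof}

\section{Fixed Arrival Order: The Proof of Theorem~\ref{thm:fixed}}

Let the markets arrive in the order $N,N-1,\dots,1$, with any fixed order inside each market.

\begin{lemma}\label{lem:fixed}
In this order, every online algorithm satisfies
\[
\E[\alg]\le B+1+k\Big(\frac{1+\ln k}{D}\Big)^{1/B}.
\]
\end{lemma}

\begin{proof}
Let $a_j$ be the number of active buyers accepted from market $j$, and put $s_j=((a_j-B)_+/k)^B$. Suppose $a_j>B$. Then these buyers lie in distinct rows, since otherwise some $B+1$ of them would lie in at most $B$ rows and would share a row item. The same holds for columns. They therefore exhaust at least a $\binom{a_j}B/\binom kB\ge s_j$ fraction of $\M_j$. In all cases $s_j\le1$.

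Put $R_i=D\sum_{j>i}w_js_j$. When market $i$ begins, a tail drawn from $\mu_i$ avoids the exhausted items with probability at most $\prod_{j>i}(1-Dw_js_j)\le e^{-R_i}$. The values in market $i$ are independent of the past, so the conditional mean of $a_i$ is at most $ke^{-R_i}$. The markets with $R_i>\ln k$ thus contribute at most $\sum_iw_i=1$ in expectation.

The remaining markets form an interval $\{i_0,\dots,N\}$, and $D\sum_{i\ge i_0}w_is_i\le R_{i_0}+Dw_{i_0}\le1+\ln k$. By concavity, their contribution is
\[
\sum_{i\ge i_0}w_ia_i\le B+k\sum_{i\ge i_0}w_is_i^{1/B}\le B+k\Big(\frac{1+\ln k}{D}\Big)^{1/B}.\qedhere
\]
\end{proof}

\paragraph{Competitive Ratio.}
Let $\rho=(d/\ln d)^{1/B}$. Every ratio is at least $1$, so we may assume $\rho\ge24$, and then $d\ge24$. Take $D=\lfloor d/4\rfloor\ge d/5$, $k=B\lfloor\rho/12\rfloor$, and $N$ large. Then $2\binom{k-1}{B-1}\le2(e\rho/12)^B\le d/2$, so bundles have size at most $d$ by \eqref{eq:size}.

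Since $k\le\rho^B\le d$, we have $(1+\ln k)/D\le10/\rho^B$. Also $B+1\le2B\le48k/\rho$. Lemma~\ref{lem:fixed} gives $\E[\alg]\le58k/\rho$. By Lemma~\ref{lem:opt} the ratio is at least $\rho/1160$, which proves Theorem~\ref{thm:fixed}.

\section{The Almighty Adversary: The Proof of Theorem~\ref{thm:main}}

In this section $B\ge2$, $k\ge\max\{B,3\}$ and $\eps=D^{-1/2}$. The adversary knows the random seed, so we fix the seed and treat the algorithm as deterministic. All our bounds are uniform over deterministic algorithms, and can be averaged over the seed.

\subsection{A Single Market}

Fix a market $j$ and a transcript that contains none of its buyers. In this subsection, probabilities refer only to the values in market $j$.

\paragraph{Sweeps and Chains.}
A \emph{sweep} repeats the following step as long as possible. Find the first unpresented buyer of market $j$, in a fixed indexing, that the algorithm would reject if it arrived next and were active. Present that buyer with its true value. A sweep gives the algorithm no welfare, and it reads only the values of the buyers it presents. When it ends, every unpresented active buyer of the market would be accepted if it came next.

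A sequence $\sigma=(b_1,\dots,b_\ell)$ of distinct active buyers of market $j$, with $\ell\ge0$, is a \emph{chain} if we can \emph{execute} it:
\[
\text{sweep, present $b_1$, sweep, present $b_2$, \dots, present $b_\ell$, sweep,}
\]
without any sweep presenting a member of $\sigma$. The algorithm accepts every member of an executed chain. Let $P(\sigma)$ be the set of active buyers of market $j$ that remain unpresented afterwards. The empty sequence is always a chain. Summing over all sequences of fewer than $B$ distinct buyers of the market gives
\begin{equation}\label{eq:chains}
\sum_{\sigma}\Pr[\text{all members of $\sigma$ are active}]\le\sum_{\ell<B}k^\ell\le k^B.
\end{equation}

A \emph{matching} is a set of buyers with distinct rows and distinct columns. Let $\nu(P)$ be the largest size of a matching in $P$. Let $\sigma^*$ be a chain that minimizes $\nu(P(\sigma))$ among chains of length less than $B$, and let $\nu^*$ be the minimum. Ties, here and below, are broken lexicographically.

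\begin{lemma}\label{lem:matching}
We have $\E|P(\sigma^*)|\le5\,\E[\nu^*]+5B\ln k$.
\end{lemma}

\begin{proof}
First let $U$ be a fixed set of buyers of the market, let $P$ be its active subset, and put $x=\sum_{b\in U}p_b$. By independence, $\E(3/2)^{|P|}\le e^{x/2}$.

Scan $U$ and build a matching greedily. Call a buyer free if its row and column are unused when it is scanned, and add it if it is free and active. Let $g$ be the final size, and let $f$ be the sum of $p_b$ over the free buyers. Each added buyer uses one row and one column, so $f\ge x-g/2$. Lemma~\ref{lem:exp} gives $\E e^{f/2-g}\le1$, and hence $\E e^{-2g}\le e^{-x/2}$. Since $\nu(P)\ge g$ and $\frac12\ln\frac32>\frac15$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:moment}
\E\exp\big(|P|/5-\nu(P)\big)\le1.
\end{equation}

Now fix a sequence $\sigma$ of fewer than $B$ distinct buyers. Condition on its members being active, and on the transcript of a successful execution. This reveals nothing about the unpresented buyers, so \eqref{eq:moment} applies to $P(\sigma)$. Summing over $\sigma$ and using \eqref{eq:chains}, we get
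\[
\E\exp\big(|P(\sigma^*)|/5-\nu^*\big)\le\E\sum_{\text{chains }\sigma:\ |\sigma|<B}\exp\big(|P(\sigma)|/5-\nu(P(\sigma))\big)\le k^B.
\]
Jensen's inequality completes the proof.
\end{proof}

\paragraph{Vulnerable Items.}
An item $z\in\M_j$ is \emph{vulnerable} if there is a chain of length $B$ whose members all request $z$. Executing such a chain exhausts $z$. Define
\[
q_j(z)=\Pr[z\text{ is vulnerable}],\qquad
\hat q_j(z)=\min\{q_j(z),\eps\},\qquad
\bar q_j=\frac1{|\M_j|}\sum_{z\in\M_j}\hat q_j(z),
\]
and set $\hat q_j(\bot)=0$. These quantities depend only on the preceding transcript. The next lemma shows that the algorithm can keep many buyers acceptable only if $\bar q_j$ is large, even though no single item counts for more than $\eps$.

\begin{lemma}\label{lem:market}
Let $K=10kD^{-1/B}+15B\ln k$. Then $\E|P(\sigma^*)|\le K(1+D\bar q_j)$.
\end{lemma}

\begin{proof}
For each chain $\sigma$ of length less than $B$, choose a matching $Q(\sigma)\subseteq P(\sigma)$ of size $\nu^*$. Starting from the empty chain, repeatedly extend the current chain $\sigma$ by a member of $Q(\sigma)$ that shares no row or column with a member of $\sigma$. Each step has at least $(\nu^*-2B)_+$ choices. We obtain a family $\mathcal C$ of at least $(\nu^*-2B)_+^B$ chains of length $B$.

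Each chain in $\mathcal C$ occupies $B$ distinct rows and $B$ distinct columns. It thus determines one row item and one column item, both vulnerable. Two different chains in $\mathcal C$ first differ at two members of the same matching $Q(\sigma)$. So their row sequences differ, and so do their column sequences. In particular, each item is determined by at most $B!$ chains in $\mathcal C$.

Call $z$ \emph{heavy} if $q_j(z)>\eps$, and \emph{light} otherwise. The expected number of chains in $\mathcal C$ that determine a light item is at most
\[
B!\sum_{z\text{ light}}q_j(z)\le B!\cdot2\binom kB\bar q_j\le2k^B\bar q_j.
\]

Let $\eta_1$ and $\eta_2$ be the fractions of row items and of column items that are heavy. Then $\eps(\eta_1+\eta_2)/2\le\bar q_j$, so $\eta_1\eta_2\le(\bar q_j/\eps)^2$. At most $\eta_1\eta_2k^{2B}$ pairs of a row sequence and a column sequence determine two heavy items, and this set of pairs does not depend on the values in market $j$. Each pair specifies $B$ distinct cells, which all contain an active buyer with probability at most $k^{-B}$. Adding the two counts, and writing $y=D\bar q_j$, we obtain
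\[
\E\big[(\nu^*-2B)_+^B\big]\le\E|\mathcal C|\le k^B\big(2\bar q_j+(\bar q_j/\eps)^2\big)=\frac{k^B}{D}(2y+y^2)\le\frac{k^B}{D}(1+y)^2.
\]
By Jensen's inequality and $B\ge2$, it follows that $\E[\nu^*]\le2B+kD^{-1/B}(1+y)$. Now apply Lemma~\ref{lem:matching} and use $\ln k\ge1$.
\end{proof}

\subsection{The Arrival Order}

The adversary works in two phases. In the first phase it visits the markets $j=1,\dots,N$ and applies one of three rules, always relative to the current transcript.
\begin{enumerate}
\item If market $j$ is unclaimed, execute $\sigma^*$. The buyers in $P(\sigma^*)$ are called \emph{waiting}.
\item If exactly one buyer $b$ claims market $j$, and its tail item in $\M_j$ is vulnerable, execute a chain of length $B$ that exhausts this item. We say that $b$ is \emph{blocked} at market $j$.
\item Otherwise, present nobody.
\end{enumerate}
In the second phase it presents all remaining buyers in index order. Waiting buyers arrive only in the second phase, so a blocked waiting buyer cannot be accepted.

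Let $\F_j$ be generated by the values in markets $1,\dots,j$. The transcript before market $j$, the function $q_j$ and the set of buyers claiming $j$ are all determined by $\F_{j-1}$. The values in market $j$ are independent of $\F_{j-1}$.

By \eqref{eq:claims}, the total expected value of buyers in claimed markets is at most $k\theta$. The chains executed under Rule~1 have total value less than $B$. If $W$ denotes the total value of waiting buyers that are never blocked, then
\begin{equation}\label{eq:alg}
\E[\alg]\le k\theta+B+\E[W].
\end{equation}

\subsection{Bounding the Value of Unblocked Buyers}

Set $\lambda_j=Dw_j\bar q_j$ if market $j$ is unclaimed, and $\lambda_j=0$ otherwise. Let $\Lambda_j=\lambda_1+\dots+\lambda_j$, with $\Lambda_0=0$. Then $\Lambda_j$ is determined by $\F_{j-1}$, and we have $\lambda_j\le1$ and $\Lambda_N\le D$.

For a waiting buyer $b=(i,r,c,\tau)$, let $h_b(j)$ be the sum of $\hat q_l(\tau_l)$ over the markets $l\le j$ that are claimed by $b$ alone. This measures the risk of being blocked that $b$ has faced up to market $j$. Call $b$ \emph{typical} if
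\[
h_b(N)\ge(\Lambda_N-\Lambda_i)/2-1.
\]
Write $W=W_{\mathrm{typ}}+W_{\mathrm{atyp}}$ accordingly. The truncation at $\eps$ makes atypical buyers rare, however the algorithm chooses whom to keep waiting.

\begin{lemma}\label{lem:atypical}
We have $\E[W_{\mathrm{atyp}}]\le k^{B+1}e^{-\sqrt D}$.
\end{lemma}

\begin{proof}
Fix a market $i$ and a cell $(r,c)$, and write $b_\tau=(i,r,c,\tau)$. For a realization $\omega$ of all values, let $\omega+b_\tau$ be the realization obtained by making $b_\tau$ active. Let $\mathcal T(\omega)$ be the set of short tails $\tau$ such that $b_\tau$ is inactive in $\omega$, and is waiting and atypical in $\omega+b_\tau$. By independence, the expected number of atypical waiting buyers in the cell equals
\begin{equation}\label{eq:insert}
\sum_{\tau\text{ short}}\frac{p_{b_\tau}}{1-p_{b_\tau}}\Pr[\tau\in\mathcal T(\omega)]\le\frac1k\,\E\big[\mu_i(\mathcal T(\omega))\big].
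\end{equation}

Fix $\omega$ and suppose $\tau\in\mathcal T(\omega)$. The runs on $\omega$ and $\omega+b_\tau$ agree before market $i$. In market $i$, the run on $\omega+b_\tau$ executes a chain $\sigma$ of length less than $B$ and does not present $b_\tau$. An execution reads only the values of presented buyers. So $\sigma$ is also a chain for $\omega$, and it produces the same transcript there. The choice of $\sigma$ may depend on $\tau$, so we take a union bound over it.

Fix a chain $\sigma$ of length less than $B$ in market $i$ under $\omega$. For an arbitrary tail $\tau$, define an auxiliary run. It starts from the transcript produced by $\sigma$ and applies Rules 1--3 to markets $i+1,\dots,N$. It uses the values $\omega$, and counts one additional claiming buyer with tail $\tau$. Let $\Gamma$ be the set of markets $j>i$ that are unclaimed in $\omega$. This set does not depend on $\tau$.

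Now draw $\tau\sim\mu_i$. In the auxiliary run, $q_j$ depends only on $\tau_{i+1},\dots,\tau_{j-1}$. Given these coordinates, $\hat q_j(\tau_j)$ lies in $[0,\eps]$ and has mean $Dw_j\bar q_j$. Apply Lemma~\ref{lem:exp} to the variables $\hat q_j(\tau_j)/\eps$, $j\in\Gamma$. By Markov's inequality, the event
\begin{equation}\label{eq:deviation}
\sum_{j\in\Gamma}\hat q_j(\tau_j)<\frac12\sum_{j\in\Gamma}Dw_j\bar q_j-1
\end{equation}
has $\mu_i$-probability at most $e^{-1/\eps}$.

Suppose that $\tau\in\mathcal T(\omega)$ and that the run on $\omega+b_\tau$ executes this $\sigma$. The rest of its first phase then coincides with the auxiliary run. The left side of \eqref{eq:deviation} equals $h_{b_\tau}(N)$, and the sum on the right is at least $\Lambda_N-\Lambda_i$. Since $b_\tau$ is atypical, \eqref{eq:deviation} holds.

The union bound over $\sigma$ and \eqref{eq:chains} give $\E[\mu_i(\mathcal T(\omega))]\le k^Be^{-1/\eps}$. Substitute this in \eqref{eq:insert}, sum over the $k^2$ cells, and use $\sum_iw_i=1$.
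\end{proof}

For typical buyers we use a potential function. It shows that whenever the algorithm adds waiting buyers, it loses a proportional share of those already waiting.

\begin{lemma}\label{lem:typical}
We have $\E[W_{\mathrm{typ}}]\le4eK+o(1)$ as $N\to\infty$, uniformly over algorithms.
\end{lemma}

\begin{proof}
Let $i(b)$ be the market of buyer $b$. Let $U_j$ be the set of waiting buyers from markets $1,\dots,j$ that are not blocked at any of these markets. Define $X_0=0$,
\[
X_j=\sum_{b\in U_j}w_{i(b)}\exp\big(\Lambda_{i(b)}/2+h_b(j)\big),\qquad\Delta_j=X_j-X_{j-1}.
\]
There are three cases, and $\F_{j-1}$ determines which one occurs.
\begin{itemize}
\item Market $j$ is unclaimed. Then $\Delta_j=w_je^{\Lambda_j/2}|P(\sigma^*)|$. By Lemma~\ref{lem:market}, its conditional mean is at most $Ke^{\Lambda_j/2}(w_j+\lambda_j)$.
\item Market $j$ is claimed by a single buyer, which belongs to $U_{j-1}$ and has tail item $z\in\M_j$. Only this buyer's term changes. It vanishes with conditional probability $q_j(z)$, and otherwise it is multiplied by $e^{\hat q_j(z)}$. Since $(1-q)e^q\le1$, the conditional mean of $\Delta_j$ is at most $0$.
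\item In every other case, $\Delta_j=0$.
\end{itemize}

Put $Z=\sum_j(\Delta_j-\E[\Delta_j\mid\F_{j-1}])$. Since $\lambda\le3(1-e^{-\lambda/2})$ on $[0,1]$, we have $\lambda_je^{\Lambda_j/2}\le3(e^{\Lambda_j/2}-e^{\Lambda_{j-1}/2})$. Hence, for every realization,
\[
X_N\le Z+K\sum_je^{\Lambda_j/2}(w_j+\lambda_j)\le Z+4Ke^{\Lambda_N/2}.
\]
Each typical buyer $b\in U_N$ contributes at least $w_{i(b)}e^{\Lambda_N/2-1}$ to $X_N$. Therefore
\[
W_{\mathrm{typ}}\le4eK+e|Z|.
\]

It remains to show that $\E|Z|\to0$. The term of a buyer $b$ always lies in $[0,w_{i(b)}e^{3D}]$, because $\Lambda_N\le D$ and $h_b(N)\le2D$. After it is created, the term changes at most $2D$ times. By the three cases above, $\sum_j\Delta_j^2\le e^{6D}\sum_iw_i^2(A_i^2+2DA_i)$. Martingale differences are orthogonal, so
\[
\E[Z^2]\le\sum_j\E[\Delta_j^2]\le e^{6D}(k^2+k+2Dk)\cdot\frac{2}{H_N^2}.
\]
This bound does not depend on the algorithm, and it tends to $0$ as $N\to\infty$.
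\end{proof}

\paragraph{Competitive Ratio.}
Combine \eqref{eq:alg} with Lemmas~\ref{lem:atypical} and~\ref{lem:typical}. For $N$ large enough in terms of $B$, $k$ and $D$, every online algorithm satisfies
\begin{equation}\label{eq:final}
\E[\alg]\le110\,kD^{-1/B}+165B\ln k+k^{B+1}e^{-\sqrt D}+1.
\end{equation}

To prove Theorem~\ref{thm:main}, we may assume that $d$ exceeds a large absolute constant. If $2^B>\ln d$, then $(d/\ln d)^{1/B}\ge d^{1/B}/2$, and Theorem~\ref{thm:fixed} gives the claim.

Otherwise $2\le B\le\log_2\ln d$. Take $D=\lfloor d/4\rfloor$ and $k=\lfloor D^{1/(B-1)}\rfloor$. By \eqref{eq:size}, bundles have size at most $2k^{B-1}+2D\le d$. For large $d$, uniformly over this range of $B$,
\[
kD^{-1/B}\ge\tfrac12D^{1/B^2}\ge2\ln D\ge B\ln k
\qquad\text{and}\qquad
k^{B+1}e^{-\sqrt D}\le D^3e^{-\sqrt D}\le1.
\]
In particular $k\ge2\ln D\ge\max\{B,3\}$, as required. Now \eqref{eq:final} gives $\E[\alg]\le277\,kD^{-1/B}$. By Lemma~\ref{lem:opt}, the ratio is at least $D^{1/B}/5540$. Since $D^{1/B}\ge d^{1/B}/3$, this proves Theorem~\ref{thm:main}.

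\section{General Single-Minded Auctions: The Proof of Theorem~\ref{thm:general}}

The next lemma is the construction of \cite[Section 4]{FPT26}, written over $\mathbb F_2^r$. We include the proof in order to have explicit constants. Logarithms in this section are to base $2$.

\begin{lemma}[after \cite{FPT26}]\label{lem:shifts}
Let $r\ge1$, $t=2^r$ and $G=\mathbb F_2^r$. There are finite sets $X$ and $J$ with $|X|\ge t^t$ and $|J|\le t\,2^{7\sqrt r+10}$, and maps $\phi_j:X\to G$ for $j\in J$, such that $\{\phi_j(x)+\phi_j(y):j\in J\}=G$ for all distinct $x,y\in X$.
\end{lemma}

\begin{proof}
Let $n=\lfloor\sqrt r\rfloor+1\ge2$ and $A=\{0,\dots,2^n-1\}^{n+4}$. The squared Euclidean norm takes at most $(n+4)4^n\le16^n$ values on $A$, so some sphere centred at the origin contains at least $2^{n^2}\ge t$ points of $A$. Choose distinct points $u_g$, $g\in G$, of $A$ on this sphere.

Let $X=\mathbb F_2^A$, extending each $x\in X$ by zero outside $A$, and let $J=A+A$. Then $|X|\ge t^t$ because $|A|\ge tr$, and $|J|\le2^{(n+1)(n+4)}\le t\,2^{7\sqrt r+10}$. Define
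\[
\phi_j(x)=\sum_{g\in G}x_{j-u_g}\,g.
\]

Fix $x\ne y$ and $g\in G$. Among the points $a$ with $x_a\ne y_a$, choose one that maximizes $\langle a,u_g\rangle$, and put $j=a+u_g$. For $g'\ne g$, the equal norms give $\langle u_g-u_{g'},u_g\rangle>0$. Thus $\langle j-u_{g'},u_g\rangle>\langle a,u_g\rangle$, and $x$ and $y$ agree at $j-u_{g'}$. It follows that $\phi_j(x)+\phi_j(y)=g$.
\end{proof}

\paragraph{Lower-Bound Instance.}
Let $t=2^r>B$. There is an item $(j,T)$ for each $j\in J$ and each $B$-element set $T\subseteq G$. Each $x\in X$ defines a \emph{group} of $t$ buyers $(x,g)$, $g\in G$, with bundles
\[
S_{(x,g)}=\{(j,T):\ \phi_j(x)+g\in T\}.
\]
Each buyer independently has value $1$ with probability $1/t$, and value $0$ otherwise.

\begin{lemma}\label{lem:feasible}
A set of buyers is feasible if and only if it has at most $B$ members or lies in one group.
\end{lemma}

\begin{proof}
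Each item is requested by exactly $B$ buyers of each group, so the sets described are feasible. Any other set contains $B+1$ buyers that include some $(x,g)$ and $(y,g')$ with $x\ne y$. Lemma~\ref{lem:shifts} gives an index $j$ with $\phi_j(x)+g=\phi_j(y)+g'$. At this index, the $B+1$ buyers therefore give at most $B$ distinct elements of $G$. Extend these to a $B$-element set $T$. All $B+1$ buyers request the item $(j,T)$.
\end{proof}

\paragraph{Offline versus Online.}
The comparison now follows the usual argument \cite{BIK07,KW12}. With probability at least $1-(1-t^{-t})^{t^t}\ge1/2$, some group is entirely active. So $\E[\opt]\ge t/2$.

Consider the first active buyer that an online algorithm accepts, if there is one. Let $Y$ be the number of active buyers of the same group that arrive later. Their values are independent of the past, so $Y$ has conditional mean at most $1$. By Lemma~\ref{lem:feasible}, the welfare is at most $\max\{B,1+Y\}\le B+Y$. Hence $\E[\alg]\le2B$, and the ratio is at least $t/(4B)$.

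\paragraph{Competitive Ratio.}
Put $s=2^{-12}\rho\,2^{-7\sqrt{\log\rho}/B}$, so that the claimed bound is $s/8$. If $s\le8$, a single buyer requesting a single item suffices. Otherwise let $t=2^r$ satisfy $Bs/2<t\le Bs$. Then $t>B$, and the ratio is at least $s/8$.

It remains to check the size of the instance. We have $\binom tB\le(et/B)^B\le(4s)^B$ and $\sqrt r\le\sqrt{\log B}+\sqrt{\log\rho}$. Moreover, $\log B+7\sqrt{\log B}+10\le8(B-1)+10\le10B$ for every integer $B\ge1$. So every bundle has size
\[
|J|\,\frac Bt\binom tB\le B\,2^{7\sqrt r+10}(4s)^B\le2^{10B+7\sqrt{\log\rho}}(4s)^B=\rho^B\le d.
\]
The number of items is $t/B\le\rho$ times the bundle size, and so is at most $\rho^{B+1}\le m$. This proves Theorem~\ref{thm:general}.

\section{Conclusion}

For $d$-single-minded buyers and every $B\ge2$, the optimal competitive ratio against the almighty adversary is $\Theta(d^{1/B})$, and the static menus of \cite{FPT25} attain it. For a fixed order, the exponents $1/B$ and $1/(B+1)$ are still optimal.

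Our results leave some gaps. The proof of Theorem~\ref{thm:main} does not cover $B=1$. For a fixed order, Theorem~\ref{thm:fixed} is a factor $(\log d)^{1/B}$ below the upper bound of \cite{FPT25}. In terms of $m$, a subpolynomial factor remains for small $B$. Finally, our instances do not apply to network routing, where a buyer accepts any path between its endpoints. We do not know whether the $O(m^{1/(B+1)})$ routing guarantee of \cite{FPT25} has the optimal exponent.

\end{document}
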